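# On the Dimension Dependence of Smoothed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for imitating a Model Predictive Controller (MPC) require a smooth expert, and their sample requirement grows with the Lipschitz constant of the expert's Jacobian. We determine, in the worst case over linear MPC problems, how smooth an $\epsilon$-accurate expert can be. For an $L$-Lipschitz policy with $d_x\ge2$ states and $d_u$ inputs, fixed $p\ge1$ and small $\epsilon$, the optimal Lipschitz constant of the $p$-th derivative has order
$$L^{p+1}\sqrt{\min\{d_x,d_u\}}\;d_x^{(p-1)/2}\,\epsilon^{-p}.$$
Our expert attains this rate and satisfies all constraints at states lying at least $32\epsilon/L$ inside the feasible set. We do not claim that it is efficient to compute in general. Without state constraints, we give a version for $p=1$ that costs one quadratic program per sample, with $L$ replaced by a standard upper bound. Finally, we construct single-input problems of horizon $T$ on which barrier MPC misses the optimal rate by a factor $\Omega(\sqrt T)$, whichever recentered convex barrier is used at each stage.

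## 1 Introduction

Imitation learning can replace an expensive controller by a policy trained on its trajectories. Small errors of the learned policy may compound in closed loop, and one remedy is to imitate an expert that is stable and smooth [1]. The policy of a linear MPC is only piecewise affine, so Pfrommer et al. [2] proposed smoothing it with a log-barrier of weight $\eta$. They proved an error of $O(\sqrt\eta)$ and a Hessian bound of $O(\eta^{-2})$. In [3], they improved the Hessian bound and showed that, along one direction, it matches the one-dimensional lower bound $\Omega(1/\epsilon)$ for error $\epsilon$.

The constants in these results depend on the dimensions and the horizon. Yet the reason to learn an MPC policy is that its explicit form is intractable when these quantities are large. We therefore ask how the best error–smoothness tradeoff depends on them, and whether a barrier attains it.

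General smoothing methods give partial answers. Randomized smoothing [4] makes the Jacobian $O(\sqrt{d_x}/\epsilon)$-Lipschitz. Lasry–Lions regularization [5] gives $O(1/\epsilon)$ for scalar functions, and Bernard's variant [6] respects convex lower and concave upper bounds. Applied to each input separately, it gives $O(d_u/\epsilon)$, with no guarantee for constraints that couple the inputs. Some dependence on dimension is known to be necessary. On Hilbert space, uniformly continuous second derivatives cannot be achieved for all scalar Lipschitz functions [7, 8], nor uniformly continuous first derivatives for all vector-valued ones [9].

We obtain the sharp dependence on both dimensions, at every order of smoothness. To our knowledge, this is new even without constraints. For the Jacobian, the rate is $\sqrt{\min\{d_x,d_u\}}/\epsilon$.

- **Upper bound.** Theorem 4.3 attains the rate for every linear MPC and satisfies the constraints outside a thin boundary layer. Under a standard Lyapunov assumption and for small $\epsilon$, it also preserves stability (Corollary 4.5).
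- **Lower bound for all experts.** Theorem 5.2 shows that no expert does better in the worst case, even if the only constraint is a box on the inputs.
- **Lower bound for barriers.** Theorem 5.3 gives box-constrained problems on which every coordinatewise recentered barrier, including that of [2, 3], needs $\Omega(\sqrt{Td_u}/\epsilon)$. On the same problems, randomly perturbing the cost of the first input gives $O(\sqrt{d_u}/\epsilon)$ (Theorem 4.2).

The upper bound writes the policy as a partial gradient of a smooth function of $d_x+d_u$ variables and averages over the $d_u$ new variables only. Azagra, Le Gruyer and Mudarra [10] used such a lifting to prove Kirszbraun's theorem. We build ours from Zhang's compensated convex transforms [11] and prove that it preserves every convex constraint on the graph of the policy (Theorem A.3). Averaging over a random linear cost is the perturbed-optimizer idea of Berthet et al. [12].

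Theorem 4.3 is an existence result. Kornowski and Shamir [13] showed that, under a mild invariance assumption, efficient local black-box smoothers cannot beat $\sqrt{d_x}$ by more than logarithmic factors. Theorem 4.2 escapes this obstruction by using the optimization problem itself.

## 2 Problem Setup and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B(x,\rho)$ for a closed ball, and $\mathbf 1_S$ for the indicator vector of a set $S$.

Consider the system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, and put $d:=\min\{d_x,d_u\}$. From the state $x_0=x$, the MPC minimizes
$$\sum_{t=1}^Tx_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t,\qquad Q_t,R_t\succ0,$$
subject to $u_t\in U$, $x_t\in X$, and possibly a polyhedral terminal constraint. Here $U$ is a polytope and $X$ is a polyhedron. We call the problem *input-constrained* if $X=\mathbb R^{d_x}$ and there is no terminal constraint.

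### 2.1 Explicit MPC and Barrier MPC

Eliminating the states gives a quadratic program in $u=u_{0:T-1}$:
$$\text{minimize }\ \tfrac12u^\top Hu-x^\top Fu\quad\text{subject to }\ Gu\le w+Px,\tag{2.1}$$
with $H\succ0$. Let $D$ be the set of $x\in X$ for which (2.1) is feasible, let $u^\star(x)$ be the solution, and let $\Pi u:=u_0$. The MPC policy $\pi:=\Pi u^\star$ is continuous and piecewise affine on the polyhedron $D$ [14]. It is therefore $L$-Lipschitz for some $L>0$. We set
$$D_\rho:=\{x:\mathbb B(x,\rho)\subseteq D\}.$$
The analysis in [2] assumes that the feasible polytope at $x$ contains a ball of radius $r$. This gives $x\in D_\rho$ whenever $\rho\|P_i\|\le r\|G_i\|$ for every row $i$.

For box constraints, we consider a class of barriers much wider than the logarithmic one.

**Definition 2.1 (Barrier policy).** A *recentered barrier* is a convex $C^2$ function $\beta:(-1,1)\to\mathbb R$ with $\beta'(0)=0$ and $\beta'(s)\to\pm\infty$ as $s\to\pm1$. For an input-constrained problem with $U=[-1,1]^{d_u}$, a *barrier policy* is
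$$g(x)=\Pi\,\arg\min_u\Big\{\tfrac12u^\top Hu-x^\top Fu+\sum_{t,j}\beta_{t,j}(u_{t,j})\Big\},$$
where each $\beta_{t,j}$ is a recentered barrier.

The controller of [2, 3] is the case $\beta_{t,j}(s)=-\eta\log(1-s^2)$.

## 3 Motivating the Tradeoff: Smoothness in Imitation Learning

We first fix our measure of smoothness and recall how it enters the learning guarantee.

**Definition 3.1 (Smoothness).** For $g:\mathbb R^{d_x}\to\mathbb R^{d_u}$ and $p\ge0$, let $L_p(g)$ be the supremum of the Lipschitz constants of $a^\top\partial_{h_1}\cdots\partial_{h_p}g$ over unit vectors $a,h_1,\dots,h_p$. We set $L_p(g)=\infty$ if $g\notin C^p$.

A policy is *$(\kappa,\gamma)$-locally incrementally stable* on a set of initial states if adding input perturbations with $\|\Delta_t\|<\kappa$ moves each closed-loop state $x_t$ by at most $\gamma\max_{l<t}\|\Delta_l\|$.

**Fact 3.2** ([1]; see [2] and [3, Fact 3.6]). *Let the expert be $(\kappa,\gamma)$-locally incrementally stable. Let the expert and the learned policy be Lipschitz with $L_1$-Lipschitz Jacobians. Suppose that after training on $N$ trajectories, with probability $1-\delta$, their values differ by at most $\epsilon_0/N$ and their Jacobians by at most $\epsilon_1/N$ along a new expert trajectory. If*
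$$N\ge\max\{16\gamma^2L_1\epsilon_0,\ 16\gamma\epsilon_0,\ 8\gamma\epsilon_0/\kappa,\ 4\gamma\epsilon_1\},$$
*then with probability $1-\delta$ the two closed-loop trajectories stay within $8\gamma\epsilon_0/N$ of each other.*

The threshold on $N$ is thus linear in $L_1$. Higher derivatives play a similar role in [1] under weaker stability assumptions. Our lower bounds limit what such guarantees can deliver; they are not lower bounds on the sample complexity of arbitrary learners.

The following property will give us both feasibility and stability.

**Definition 3.3 (Local average).** A map $g$ is a *$\rho$-local average* of a continuous map $f$ at $x$ if $(x,g(x))$ belongs to the compact convex set
$$\mathcal C_f(x,\rho):=\operatorname{conv}\{(y,f(y)):y\in\mathbb B(x,\rho)\}.$$

Suppose $g$ is a $\rho$-local average of $\pi$ at $x\in D_\rho$. The constraints of (2.1) are jointly convex in $(x,u)$, so $g(x)$ is the first input of a feasible sequence. In particular, $g(x)\in U$ and $Ax+Bg(x)\in X$. Moreover, $g(x)=\pi(x)$ if $\pi$ is affine on $\mathbb B(x,\rho)$.

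### 3.1 Averaging over a Ball

Randomized smoothing is our baseline and also one of our tools. It rests on a consequence of the divergence theorem.

**Fact 3.4** (cf. [15]). *Let $\phi:\mathbb R^n\to\mathbb R$ be continuous, let $z$ be uniform on $\mathbb B(0,s)$, and let $\omega$ be uniform on the unit sphere. Then $y\mapsto\mathbb E\,\phi(y+z)$ is $C^1$, with gradient $\frac ns\mathbb E[\omega\,\phi(y+s\omega)]$. Also, $\mathbb E|a^\top\omega|\le n^{-1/2}$ for every unit vector $a$.*

**Lemma 3.5.** *Let $g$ be Lipschitz, and let $\mathcal A_sg(x):=\mathbb E\,g(x+z)$ with $z$ uniform on $\mathbb B(0,s)\subset\mathbb R^{d_x}$. For all $j\ge0$,*
$$\sup_x\|\mathcal A_sg(x)-g(x)\|\le sL_0(g),\qquad L_j(\mathcal A_sg)\le L_j(g),\qquad L_{j+1}(\mathcal A_sg)\le\frac{\sqrt{d_x}}sL_j(g).$$
*If $g$ is everywhere a $\rho$-local average of $f$, then $\mathcal A_sg$ is everywhere a $(\rho+s)$-local average of $f$.*

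*Proof.* The first two bounds are immediate. For the third, apply Fact 3.4 to $\phi=a^\top\partial_{h_1}\cdots\partial_{h_j}g$. The derivative of its average along a unit vector $h$ has Lipschitz constant at most $\frac{d_x}s\mathbb E|h^\top\omega|\,L_j(g)$. Finally, $(x,\mathcal A_sg(x))=\mathbb E(x+z,g(x+z))$ is an average of points of $\mathcal C_f(x,\rho+s)$. ∎

## 4 Our Approach to Smoothing: Pricing the First Input

The factor $\sqrt{d_x}$ in Lemma 3.5 comes from the dimension of the ball. We instead average over a ball in $\mathbb R^{d_u}$, whose points act as prices on the input.

**Lemma 4.1.** *Let $\Psi\in C^1(\mathbb R^{d_x}\times\mathbb R^{d_u})$, and suppose $\nabla_x\Psi(\cdot,\theta)$ is $M$-Lipschitz for every $\theta$. Let $g(x):=\mathbb E\,\nabla_\theta\Psi(x,\theta)$ with $\theta$ uniform on $\mathbb B(0,s)\subset\mathbb R^{d_u}$. Then $L_1(g)\le M\sqrt{d_u}/s$.*

*Proof.* By Fact 3.4, $g(x)=\frac{d_u}s\mathbb E[\omega\,\Psi(x,s\omega)]$. Hence $g$ is $C^1$, and
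$$a^\top\partial_hg(x)=\frac{d_u}s\,\mathbb E\big[(a^\top\omega)\,h^\top\nabla_x\Psi(x,s\omega)\big].$$
For unit $a$ and $h$, this has Lipschitz constant at most $\frac{d_u}s\,d_u^{-1/2}M$. ∎

For an input-constrained problem, the value function provides such a $\Psi$. Define
$$\bar L:=\|\Pi H^{-1/2}\|\,\|H^{-1/2}F^\top\|,\qquad u(x,\theta):=\arg\min_{u\in U^T}\big\{\tfrac12u^\top Hu-x^\top Fu-\theta^\top u_0\big\}.$$

**Theorem 4.2.** *For an input-constrained problem, $\pi$ is $\bar L$-Lipschitz. Let $\epsilon>0$ and $g(x):=\mathbb E\,\Pi u(x,\theta)$, with $\theta$ uniform on the centered ball of radius $\epsilon/\|\Pi H^{-1/2}\|^2$. Then $g$ takes values in $U$, and*
$$\sup_x\|g(x)-\pi(x)\|\le\epsilon,\qquad L_0(g)\le\bar L,\qquad L_1(g)\le\frac{\bar L^2\sqrt{d_u}}\epsilon.$$

*Proof.* Put $a=\|H^{-1/2}F^\top\|$ and $c=\|\Pi H^{-1/2}\|$. The vector $H^{1/2}u(x,\theta)$ is the Euclidean projection of $H^{-1/2}(F^\top x+\Pi^\top\theta)$ onto $H^{1/2}U^T$. Projections are nonexpansive. Therefore $\Pi u(x,\theta)$ is $ac$-Lipschitz in $x$ and $c^2$-Lipschitz in $\theta$, and $Fu(x,\theta)$ is $a^2$-Lipschitz in $x$. Since $U$ is convex, all claims but the last follow.

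Let $\Psi(x,\theta)$ be the negative of the optimal value in the definition of $u(x,\theta)$. By Danskin's theorem, $\Psi$ is $C^1$ with $\nabla_x\Psi=Fu(x,\theta)$ and $\nabla_\theta\Psi=\Pi u(x,\theta)$. Apply Lemma 4.1 with $M=a^2$ and $s=\epsilon/c^2$. ∎

Each sample of this expert costs one MPC solve. With state constraints, however, the value function need not be differentiable in $x$. Theorem A.3 constructs a substitute from the policy alone, which gives our main upper bound.

**Theorem 4.3.** *Let the policy $\pi$ of (2.1) be $L$-Lipschitz. Let $p\ge1$, $\epsilon>0$ and $\rho=32\epsilon/L$. There is a map $g:\mathbb R^{d_x}\to\mathbb R^{d_u}$ such that:*

1. *$\|g-\pi\|\le\epsilon$ on $D$, and $L_0(g)\le2L$;*
2. *for $1\le j\le p$,*
$$L_j(g)\le2L\sqrt d\;d_x^{(j-1)/2}\Big(\frac{2pL}\epsilon\Big)^j;$$
3. *$g$ is a $\rho$-local average of $\pi$ at every $x\in D_\rho$, and so satisfies all constraints there.*

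*In particular, $p=1$ gives $L_1(g)\le4L^2\sqrt d/\epsilon$.*

*Proof.* By Kirszbraun's theorem (see [10]), $\pi$ extends to an $L$-Lipschitz map $f$ on $\mathbb R^{d_x}$. Put $s=\epsilon/(2pL)$.

If $d_u\le d_x$, take $\Psi$ from Theorem A.3 and let $g_1(x)=\mathbb E\,\nabla_\theta\Psi(x,\theta)$, with $\theta$ uniform on $\mathbb B(0,s)$. Theorem A.3 and Lemma 4.1 show that $g_1$ is everywhere a $64s$-local average of $f$, and that
$$\sup\|g_1-f\|\le2Ls,\qquad L_0(g_1)\le2L,\qquad L_1(g_1)\le2L\sqrt d/s.$$
If $d_u>d_x$, then $g_1=\mathcal A_sf$ has the same properties by Lemma 3.5.

Now let $g=\mathcal A_s^{p-1}g_1$ and apply Lemma 3.5 repeatedly. The Lipschitz constant stays at most $2L$, and the total error is at most $2Lsp=\epsilon$. The first $j-1$ averagings give $L_j\le(\sqrt{d_x}/s)^{j-1}L_1(g_1)$, and the remaining ones do not increase $L_j$. The averaging radius is at most $(63+p)s\le64ps=\rho$. For $x\in D_\rho$, the maps $f$ and $\pi$ agree on $\mathbb B(x,\rho)$. ∎

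Fact 3.2 also needs stability. The next assumption is the usual outcome of a stabilizing MPC design with compact constraints, where $J$ is a multiple of the optimal cost, including the cost of the initial state [16].

**Assumption 4.4.** There is $r_0>0$ such that $\pi(x)=Kx$ on $\mathbb B(0,2r_0)\subseteq D$. There is a convex $L_J$-Lipschitz function $J:D\to[0,\infty)$ with $J(0)=0$ such that, for all $x\in D$,
$$Ax+B\pi(x)\in D\quad\text{and}\quad J(Ax+B\pi(x))\le J(x)-\|x\|^2.$$

**Corollary 4.5.** *Under Assumption 4.4, fix $\Omega=\{x\in D:J(x)\le c\}$. Take $g$ and $\rho$ from Theorem 4.3, and suppose $\rho\le\min\{r_0,r_0^2/(2L_J)\}$ and $\Omega\subseteq D_\rho$. Then trajectories of $g$ from $\Omega$ stay in $\Omega$ and converge to $0$. Moreover, $g$ is $(\kappa,\gamma)$-locally incrementally stable on $\Omega$, with $\kappa$ and $\gamma$ independent of $\epsilon$.*

*Proof.* Since $g$ is a local average, $g(x)=Kx$ on $\mathbb B(0,r_0)$. For $x\in D_\rho$, write $(x,g(x))=\sum_i\lambda_i(y_i,\pi(y_i))$ as in Definition 3.3. By convexity,
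$$J(Ax+Bg(x))\le\sum_i\lambda_i\big(J(y_i)-\|y_i\|^2\big)\le J(x)+L_J\rho-\|x\|^2.$$
Using this outside $\mathbb B(0,r_0)$ and $g=\pi$ inside, we find that $J$ decreases by at least $\|x\|^2/2$ throughout $D_\rho$. A nominal trajectory $\bar x_t$ from $\Omega$ therefore stays in $\Omega$ and satisfies $\sum_t\|\bar x_t\|^2\le2c$. In particular, $\|\bar x_t\|>r_0/2$ at no more than $t_0:=8c/r_0^2$ times.

For small $x_0$, the trajectory of $\pi$ satisfies $\sum_t\|x_t\|^2\le J(x_0)\le r_0^2$, so $A+BK$ is Schur stable. Choose a norm $|\cdot|$ in which it contracts by a factor $\alpha\in(0,1)$. Since $L_0(g)\le2L$, the closed loop of $g$ is $\Lambda$-Lipschitz in this norm for some $\Lambda\ge1$ independent of $\epsilon$.

As long as a perturbed trajectory stays within distance $r_0/2$ of $\bar x_t$, the closed loop contracts their difference by $\alpha$ at all but $t_0$ steps. Hence, up to and including the first exit time,
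$$|x_t-\bar x_t|\le\frac{(\Lambda/\alpha)^{t_0}}{1-\alpha}\max_{l<t}|B\Delta_l|.$$
For small enough $\kappa$, this bound rules out an exit. ∎

A related passage from stability to local incremental stability appears in [3, Lemma 4.10]. For our expert with $p=1$, and a learned policy of the same smoothness, the first term in the threshold of Fact 3.2 becomes $64\gamma^2\epsilon_0L^2\sqrt d/\epsilon$.

## 5 Lower Bounds

We now show that Theorem 4.3 is sharp and that barrier policies do not match it. Both constructions use the next lemma, which lets us prescribe $H$. Coordinates are indexed from $0$.

**Lemma 5.1.** *Let $H\in\mathbb R^{T\times T}$ satisfy $\frac14I\preceq H\preceq4I$. There is an input-constrained problem with horizon $T$, $d_x=T$, $U=[-1,1]$ and $\|A\|=\|B\|=1$, whose form (2.1) has this $H$ and $F=\frac18I-H$. It satisfies $\bar L\le4$ and $\|F^{-1}\|\le8$.*

*Proof.* Let $Ae_i=e_{i-1\bmod T}$ and $B=Ae_0$. By induction, $x_t=A^t(x+\sum_{i<t}u_ie_i)$, so $x_T=x+u$. With $q=1/(32T)$, set
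$$R_t=\tfrac1{16},\qquad Q_t=qI\ \ (t<T),\qquad Q_T=-\tfrac12F-q\operatorname{Diag}(T-1,\dots,1,0)\succeq\tfrac1{32}I.$$
The term $(x+u)_i^2$ appears in exactly $T-1-i$ of $\|x_1\|^2,\dots,\|x_{T-1}\|^2$. Up to terms independent of $u$, the cost is therefore $-\frac12(x+u)^\top F(x+u)+\frac1{16}\|u\|^2$, which gives (2.1). Finally, $F$ commutes with $H$ and $\frac18I\preceq-F\preceq H$. Hence $\|F^{-1}\|\le8$ and $\bar L\le\|H^{-1/2}\|\|H^{1/2}\|\le4$. ∎

In these problems we use the coordinates $\xi=Fx$, in which the cost is $\frac12u^\top Hu-\xi^\top u$. The bound on $\bar L$ is unchanged if we run independent copies in parallel, or add decoupled states and inputs with zero dynamics.

### 5.1 A Lower Bound for Every Expert

**Theorem 5.2.** *For all $d_x\ge2$ and $d_u\ge1$, there is an input-constrained problem with $U=[-1,1]^{d_u}$, $T\le d_x$ and $\bar L\le4$ with the following property. If $p\ge1$, $0<\epsilon\le2^{-p-2}$ and $\sup_x\|g(x)-\pi(x)\|\le\epsilon$, then*
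$$L_p(g)\ge c_p\frac{\sqrt d\;d_x^{(p-1)/2}}{\epsilon^p},\qquad c_p=2^{-(p+1)(p+4)}\,3^{-p/2}.$$

The proof tests $g$ against two distributions with matching moments, a device familiar from the estimation of nonsmooth functionals [17].

*Proof.* **The problem.** Put $k=\min\{d_u,\lfloor d_x/2\rfloor\}$ and $b=\lfloor d_x/k\rfloor-1\ge1$. Then $k\ge d/3$ and $kb\ge d_x/3$. Let $T=b+1$ and $v=\mathbf 1/\sqrt b\in\mathbb R^b$. Writing $u=(u_0,u')$, define $H$ by
$$u^\top Hu=(u_0-v^\top u')^2+\|u'\|^2.$$
Its eigenvalues lie in $\{1,(3\pm\sqrt5)/2\}$, so Lemma 5.1 applies. Take $k$ copies of the resulting problem and pad to dimensions $d_x$ and $d_u$.

In one copy, let $\xi=(-\sqrt b,\ 2\cdot\mathbf 1+\zeta)$ with all $\zeta_i\ge-b^{-1/2}$. Up to a constant, the cost is
$$\tfrac12(u_0-v^\top u'+\sqrt b)^2+\tfrac12\|u'-\mathbf 1-\zeta\|^2.$$
Over the box, the second term is minimized by $u'_i=1+\min\{\zeta_i,0\}$. The first term then vanishes at the feasible value
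$$u_0=\frac1{\sqrt b}\sum_{i=1}^b\min\{\zeta_i,0\},\tag{5.1}$$
which is therefore the MPC input of this copy.

**The test.** Let $\tau=2^{p+2}\epsilon/\sqrt{kb}\le b^{-1/2}$. Let $\mu_+$ place mass $2^{-p}\binom{p+1}\ell$ at $(\ell-1)\tau$ for each odd $\ell\in\{0,\dots,p+1\}$, and let $\mu_-$ do the same for each even $\ell$. Both are probability measures. Up to sign, their difference is $2^{-p}$ times a finite difference of order $p+1$. Hence, for $\phi:\mathbb R\to\mathbb R$,
$$\Big|\int\phi\,d(\mu_+-\mu_-)\Big|\le2^{-p}\tau^{p+1}L_p(\phi).\tag{5.2}$$
In contrast, $\int\min\{\zeta,0\}\,d(\mu_+-\mu_-)=2^{-p}\tau$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Given these, draw all coordinates of $\zeta$ independently, using $\mu_{\sigma_j}$ in copy $j$. Let $x$ be the resulting state, with the padding set to zero. Define $\mathcal T(g):=\mathbb E\sum_{j=1}^k\sigma_jg_j(x)$. By (5.1),
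$$\mathcal T(\pi)=k\sqrt b\,2^{-p-1}\tau=2\sqrt k\,\epsilon.$$
By Cauchy–Schwarz, $|\mathcal T(g-\pi)|\le\sqrt k\,\epsilon$. Thus $\mathcal T(g)\ge\frac12\mathcal T(\pi)$.

On the other hand, $\mathbb E[\sigma_jg_j]=\frac12\big(\mathbb E[g_j\mid\sigma_j=1]-\mathbb E[g_j\mid\sigma_j=-1]\big)$. Switch the $b$ coordinates of copy $j$ from $\mu_+$ to $\mu_-$ one at a time. A unit change of one coordinate moves $x$ by at most $\|F^{-1}\|\le8$, so (5.2) gives
$$\mathcal T(g)\le kb\,2^{-p-1}(8\tau)^{p+1}L_p(g).$$
Comparing the two estimates,
$$L_p(g)\ge\frac1{2\cdot8^{p+1}\sqrt b\,\tau^p}=2^{-(p+1)(p+4)}\frac{\sqrt k\,(kb)^{(p-1)/2}}{\epsilon^p}.$$
The bounds $k\ge d/3$ and $kb\ge d_x/3$ finish the proof. ∎

Rescaling the state replaces the Lipschitz bound $4$ by any $L$ and multiplies the lower bound by $(L/4)^{p+1}$. Theorems 4.3 and 5.2 therefore agree up to a factor depending only on $p$. For given $p$ and $\epsilon$, the proof uses accuracy at finitely many states, so it is unaffected by adding a sufficiently large box of state constraints.

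### 5.2 A Lower Bound for Barrier Policies

**Theorem 5.3.** *Let $b$ be a power of $4$, let $T=2b+1$, and let $d_u\ge1$. There is an input-constrained problem with horizon $T$, $d_x=Td_u$, $U=[-1,1]^{d_u}$ and $\bar L\le4$ on which every barrier policy $g$ with $\sup_x\|g(x)-\pi(x)\|\le\epsilon\le1/32$ satisfies*
$$L_1(g)\ge10^{-5}\,\frac{\sqrt{Td_u}}\epsilon.$$
*On the same problem, the expert of Theorem 4.2 has error at most $\epsilon$ and $L_1\le16\sqrt{d_u}/\epsilon$.*

The first input is coupled to $b$ late inputs through $b$ intermediate inputs, which we call gates. When no gate is saturated, the biases of all late barriers add up, so one of these barriers must be very sharp. Saturating a suitable set of gates then passes its sharp corner to the first input with constant gain. We have not optimized the constants.

*Proof.* It suffices to treat $d_u=1$. Indeed, for $d_u$ independent copies the squared worst-case errors add, so some copy has error at most $\epsilon/\sqrt{d_u}$.

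**The problem.** Let $O\in\mathbb R^{b\times b}$ be a Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is symmetric and orthogonal, has entries $\pm b^{-1/2}$, and fixes $v=\mathbf 1/\sqrt b$. In particular, each column has at least $b/2$ positive entries. Split the stages into $\{0\}$, the gates $\mathcal G$ and the late stages $\mathcal I$, and set
$$H=\begin{bmatrix}2&-v^\top&0\\-v&2I&-O\\0&-O&2I\end{bmatrix}.$$
On the span of $(1,0,0)$, $(0,v,0)$ and $(0,0,v)$, this acts as the tridiagonal matrix with entries $2$ and $-1$. On the orthogonal complement, its eigenvalues lie in $\{1,3\}$. Hence $\|H-2I\|=\sqrt2$, $\|H^{-1}\|\le2$, and
$$H^{-1}e_0=(\tfrac34,\tfrac12v,\tfrac14v),\qquad H^{-1}(0,0,v)=(\tfrac14,\tfrac12v,\tfrac34v).\tag{5.3}$$
Take the problem given by Lemma 5.1. For this $H$, we have $\|F^{-1}\|^2=(\frac{15}8-\sqrt2)^{-2}\le5$.

Write $\beta'(u)$ for the vector with entries $\beta_t'(u_t)$. Each $u\in(-1,1)^T$ is the barrier solution at $\xi(u)=Hu+\beta'(u)$. By the inverse function theorem, the Jacobian of the solution with respect to $\xi$ at that point is
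$$\Sigma(u)=\big(H+\operatorname{Diag}(\beta_t''(u_t))\big)^{-1}.$$
Define the *width* $\delta_t\in(0,1)$ of $\beta_t$ as the unique solution of $\beta_t'(1-\delta_t)=\delta_t$.

**Step 1: accuracy bounds the widths.** Let $\lambda\in\mathbb R^T$ satisfy $0\le\lambda_t\le\delta_t$. Choose $u_t\in[0,1-\delta_t]$ with $\beta_t'(u_t)=\lambda_t$, taking $u_t=0$ when $\lambda_t=0$. The unconstrained minimizer at $\xi(u)$ is $u+H^{-1}\lambda$. If it lies in the box, it is the MPC solution, and so
$$|e_0^\top H^{-1}\lambda|\le\epsilon.\tag{5.4}$$

Let $i\in\mathcal I$ have the smallest width among the late stages, and write $\delta=\delta_i$. Take $\lambda=\mu\mathbf 1_{\mathcal I}$ with $\mu=\min\{\delta,b^{-1/2}\}$. By (5.3), $H^{-1}\lambda=(\frac14\mu\sqrt b,\frac12\mu\mathbf 1,\frac34\mu\mathbf 1)$, so $u+H^{-1}\lambda$ lies in the box. Then (5.4) gives $\mu\sqrt b\le4\epsilon<1$. Thus $\mu=\delta$, and
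$$\delta\le4\epsilon/\sqrt b\le1/8.\tag{5.5}$$

Call a stage *stiff* if its width exceeds $1/2$. If $\lambda\ge0$ is supported on stiff stages and $\|\lambda\|\le1/4$, then $0\le u_t\le1/2$ for all $t$ and $\|H^{-1}\lambda\|\le1/2$. So (5.4) applies, with two consequences:

- Stage $0$ is not stiff, since otherwise $\lambda=e_0/4$ would give $3/16\le\epsilon$.
- The set $Z$ of stiff gates has $|Z|\le b/4$, since $\lambda=\mathbf 1_Z/(4\sqrt b)$ gives $|Z|/(8b)\le\epsilon$.

If stage $t$ is not stiff, the mean value theorem on $[0,1-\delta_t]$ gives a point where $\beta_t''=\delta_t/(1-\delta_t)\le1$.

**Step 2: the narrowest barrier has a sharp corner.** We have $\beta_i'(1-2\delta)\ge0$ and $\beta_i'(1-\delta)=\delta$. So some $s\in[1-2\delta,1-\delta]$ has $\beta_i''(s)\le1$. Choose $\bar s\in(1-\delta,1)$ with $\beta_i'(\bar s)=4\delta$. Then some $s'\in[1-\delta,\bar s]$ has $\beta_i''(s')\ge3$. These points satisfy
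$$|s-s'|\le2\delta,\qquad|\beta_i'(s)-\beta_i'(s')|\le4\delta.\tag{5.6}$$

**Step 3: the gates expose the corner.** Let $\mathcal G_+$ be the set of non-stiff gates $j$ with $H_{ji}=-b^{-1/2}$. Then $|\mathcal G_+|\ge b/2-b/4=b/4$. Put $S=\{0,i\}\cup\mathcal G_+$. Set $u_i=s$, and for the other $t\in S$ choose $u_t$ with $\beta_t''(u_t)\le1$.

The $S\times S$ block of $\Sigma(u)^{-1}$ has the form $\Delta-C$. Here $\Delta$ is diagonal with entries in $[2,3]$, while $C=(2I-H)_{SS}$ is entrywise nonnegative with $\|C\|\le\sqrt2$. The Neumann series for $(\Delta-C)^{-1}$ converges and has nonnegative terms, so
$$[(\Delta-C)^{-1}]_{0i}\ge[\Delta^{-1}C\Delta^{-1}C\Delta^{-1}]_{0i}\ge\frac{|\mathcal G_+|}{27b}\ge\frac1{108}.$$
Each $\beta_t''$ is unbounded, because $\beta_t'$ is. As $\beta_t''(u_t)\to\infty$ for all $t\notin S$, the Schur complement formula gives $\Sigma(u)_{SS}\to(\Delta-C)^{-1}$. We may therefore fix the remaining coordinates of $u$ so that $\Sigma(u)_{0i}\ge1/120$.

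**Step 4: the Jacobian changes quickly.** Let $\tilde u$ be $u$ with its $i$-th coordinate changed to $s'$. Put $\alpha=\beta_i''(s')-\beta_i''(s)\ge2$. Since $\Sigma(u)_{ii}\ge1/[\Sigma(u)^{-1}]_{ii}\ge1/3$, the Sherman–Morrison formula gives
$$\Sigma(\tilde u)_{0i}=\frac{\Sigma(u)_{0i}}{1+\alpha\Sigma(u)_{ii}}\le\tfrac35\,\Sigma(u)_{0i}.$$
Thus $\partial u_0/\partial\xi_i$ changes by at least $1/300$ between $\xi(u)$ and $\xi(\tilde u)$. By (5.6) and $\|He_i\|=\sqrt5$, these two points are at distance at most $9\delta$. Returning to $x=F^{-1}\xi$ and using (5.5) and $b\ge T/3$, we conclude that
$$L_1(g)\ge\frac1{\|F^{-1}\|^2}\cdot\frac1{2700\,\delta}\ge\frac{\sqrt b}{54000\,\epsilon}\ge10^{-5}\frac{\sqrt T}\epsilon.\qquad∎$$

This is consistent with the optimality result of [3], which measures the error along one direction and lets constants depend on the problem. Once the horizon is tracked, no choice of weights or shapes for the individual barriers reaches the optimal tradeoff.

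## Appendix A: The Lifting Theorem

### A.1 Facts from Convex Analysis

Fix $L>0$. Call $\phi$ *semiconvex* if $\phi+L\|\cdot\|^2$ is convex, and *semiconcave* if $-\phi$ is semiconvex. We write $\operatorname{conv}h$ for the greatest convex minorant of $h$.

**Fact A.1** ([18, Corollary 3.47]). *Let $h:\mathbb R^n\to\mathbb R$ be continuous, with $h(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Every $z$ is a finite convex combination $\sum_i\lambda_iz_i$, with $\lambda_i>0$, such that $(\operatorname{conv}h)(z)=\sum_i\lambda_ih(z_i)$.*

It follows that an affine function supporting $\operatorname{conv}h$ at $z$ equals $h$ at every $z_i$.

**Fact A.2** ([19, Corollary 3.3.8]). *A function on $\mathbb R^n$ that is both semiconvex and semiconcave is differentiable, and its gradient is $2L$-Lipschitz.*

### A.2 A Lifting That Preserves Convex Constraints

A function with properties 1 and 2 below was constructed in [10]. Property 3 is what we add, and it is the source of feasibility and stability in Section 4.

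**Theorem A.3.** *Let $f:\mathbb R^{d_x}\to\mathbb R^{d_u}$ be $L$-Lipschitz. There is a differentiable function $\Psi:\mathbb R^{d_x}\times\mathbb R^{d_u}\to\mathbb R$ such that:*

1. *$\nabla\Psi$ is $2L$-Lipschitz;*
2. *$\nabla_\theta\Psi(x,0)=f(x)$ for all $x$;*
3. *$(x,\nabla_\theta\Psi(x,\theta))\in\mathcal C_f(x,64\|\theta\|)$ for all $x$ and $\theta$.*

*Proof.* Let $\Gamma(y,\theta)=\theta^\top f(y)$, and apply the two envelope operations of [11]:
$$W=L\|\cdot\|^2-\operatorname{conv}\big(L\|\cdot\|^2-\Gamma\big),\qquad\Psi=\operatorname{conv}\big(W+L\|\cdot\|^2\big)-L\|\cdot\|^2.$$
Thus $W$ is the least semiconcave majorant of $\Gamma$, and $\Psi$ is the greatest semiconvex minorant of $W$. Both operations commute with translations and with adding affine functions. To prove the claims at a given $x$, we may therefore assume that $x=0$ and $f(0)=0$.

Then $|\Gamma(z)|\le\frac L2\|z\|^2$. Since $\frac L2\|\cdot\|^2$ is semiconcave and its negative is semiconvex,
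$$-\tfrac L2\|z\|^2\le\Psi(z)\le W(z)\le\tfrac L2\|z\|^2.\tag{A.1}$$
In particular, $W$ and $\Psi$ are finite and continuous, and Fact A.1 applies to both envelopes.

**Properties 1 and 2.** Fix $h$. The function
$$z\mapsto\tfrac12\big(\Psi(z+h)+\Psi(z-h)\big)-L\|h\|^2$$
is semiconvex. It is at most $W$, because $\Psi\le W$ and $W$ is semiconcave. Hence it is at most $\Psi$. This says that the continuous function $\Psi-L\|\cdot\|^2$ is midpoint concave, so $\Psi$ is semiconcave. Fact A.2 gives property 1. By (A.1), $\Psi(0)=0$ and $\nabla\Psi(0)=0$, which gives property 2.

**The convex combination.** Fix $z=(0,\theta)$ and let
$$q(\zeta)=\Psi(z)+\nabla\Psi(z)^\top(\zeta-z)-L\|\zeta-z\|^2.$$
The affine function $q+L\|\cdot\|^2$ supports $\operatorname{conv}(W+L\|\cdot\|^2)$ at $z$. By Fact A.1, $z=\sum_i\lambda_iz_i$ with $q(z_i)=W(z_i)$.

For each $i$, choose an affine function supporting the convex function $L\|\cdot\|^2-W$ at $z_i$, and write it as $L\|\cdot\|^2-q_i$. Then $q\le\Psi\le W\le q_i$, with equality throughout at $z_i$. Therefore
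$$\nabla q(z_i)=\nabla\Psi(z_i)=\nabla q_i(z_i).\tag{A.2}$$
By Fact A.1 again, $z_i=\sum_j\lambda_{ij}z_{ij}$ with $q_i(z_{ij})=\Gamma(z_{ij})$. Write $z_{ij}=(y_{ij},\theta_{ij})$. Since $q_i\ge\Gamma$ and $\Gamma$ is linear in its second argument, $\nabla_\theta q_i(z_{ij})=f(y_{ij})$. The gradients of $q$ and $q_i$ are affine maps, so (A.2) yields
$$\sum_{i,j}\lambda_i\lambda_{ij}f(y_{ij})=\sum_i\lambda_i\nabla_\theta q_i(z_i)=\sum_i\lambda_i\nabla_\theta q(z_i)=\nabla_\theta q(z)=\nabla_\theta\Psi(z).$$
Also $\sum_{i,j}\lambda_i\lambda_{ij}y_{ij}=0$, the first component of $z$.

**The radius.** Expand $q(\zeta)=q(0)+v^\top\zeta-L\|\zeta\|^2$. Here $q(0)\le\Psi(0)=0$, and $v=\nabla\Psi(z)+2Lz$ has norm at most $4L\|z\|$. By (A.1),
$$-\tfrac L2\|z_i\|^2\le W(z_i)=q(z_i)\le4L\|z\|\|z_i\|-L\|z_i\|^2,$$
so $\|z_i\|\le8\|z\|$.

Likewise, $q_i(\zeta)=q_i(0)+v_i^\top\zeta+L\|\zeta\|^2$ with $q_i(0)\ge0$. By (A.2), $v_i=\nabla\Psi(z_i)-2Lz_i$ has norm at most $4L\|z_i\|$. Thus
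$$\tfrac L2\|z_{ij}\|^2\ge\Gamma(z_{ij})=q_i(z_{ij})\ge L\|z_{ij}\|^2-4L\|z_i\|\|z_{ij}\|.$$
Hence $\|y_{ij}\|\le\|z_{ij}\|\le8\|z_i\|\le64\|\theta\|$, which proves property 3. ∎
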